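# How many subsets does a constant rank constraint qualification need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed constant rank condition (RCR) restricts the gradients of all $2^p$ subsets of $p$ active inequality constraints. Andreani, Haeser, Schuverdt and Silva asked for an extension of RCR that avoids this. One subset is known to suffice for the first order theory, but not for the strong second order optimality condition. For twice continuously differentiable problems in $n$ variables, we prove that constant rank of at most $\min\{np,\,p^2/4\}+2$ subsets gives that condition at a local minimizer, for every objective function and every Lagrange multiplier. The subsets depend only on the constraint gradients at the point. The order $np$ is optimal in the worst case when $3n\le p\le 2^{n/4}$. In contrast, RCR itself and the relaxed constant positive linear dependence condition cannot be shortened in this way: for infinitely many $p$, there are Jacobians for which at least $2^{\sqrt{p/2}-1}$ subsets must be tested. An upper bound of the same kind holds in reducible conic programming, where finitely many faces replace a continuum.

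**Key words:** Nonlinear Programming, Constraint Qualifications, Constant Rank, Second Order Optimality Conditions.

**AMS Subject Classification:** 90C30, 90C46, 90C31.

## 1 Introduction

Our subject is the problem

$$\text{Minimize } f(x),\quad\text{subject to}\quad h(x)=0,\ g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ twice continuously differentiable. We write $\Omega$ for the feasible set and $A(x)$ for the indices of the inequalities that are active at $x\in\Omega$. The linearized cone at $x$ is

$$L=\{d:\ \nabla h_i(x)^Td=0,\ i=1,\dots,m;\ \ \nabla g_j(x)^Td\le0,\ j\in A(x)\}.$$

A direction $d\in L$ is *critical* if $\nabla f(x)^Td=0$. A Lagrange multiplier $(\lambda,\mu)$ satisfies the *strong second order condition* if

$$d^T\Big(\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2h_i(x)+\sum_{j\in A(x)}\mu_j\nabla^2g_j(x)\Big)d\ge0\quad\text{for every critical }d. \tag{2}$$

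**Definition 1** *A condition on $h$ and $g$ at $x$ is a* strong second order constraint qualification *if, for every $f$ such that $x$ is a local minimizer of (1), it implies that some Lagrange multiplier satisfies (2).*

The Mangasarian–Fromovitz constraint qualification (MFCQ) does not have this property [7]. For linearly dependent gradients, the standard conditions that do have it come from Janin's constant rank constraint qualification (CRCQ, [14]) and its relaxation by Minchenko and Stakhovski [17].

**Definition 2 (RCR)** *A subset $J\subset A(x)$* has constant rank *at $x$ if the rank of $\{\nabla h_i(y)\}_{i=1}^m\cup\{\nabla g_j(y)\}_{j\in J}$ does not depend on $y$ near $x$. RCR holds at $x$ if every $J\subset A(x)$ has constant rank.*

Under RCR, every multiplier at a local minimizer satisfies (2); see [2, 5]. In [5], Andreani, Haeser, Schuverdt and Silva introduced the weaker relaxed constant positive linear dependence condition (RCPLD). We need its definition only for $m=0$, where it is the CPLD of Qi and Wei [18]: active gradients that are linearly dependent at $x$ with non-negative coefficients must stay linearly dependent near $x$.

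The final section of [5] asks whether RCR can be extended so that it no longer makes assumptions on all subsets of the active constraints. For the first order theory, the same authors answered this in [6]. Their constant rank of the subspace component condition (CRSC) uses the single subset

$$J_-=\{j\in A(x):\ \nabla g_j(x)^Td=0\ \text{ for all }d\in L\}.$$

Adding the subset $A(x)$ gives the weak second order condition, which is (2) restricted to the directions orthogonal to all active gradients [13].

The strong condition is different. CRSC is implied by MFCQ, so it does not give (2). The Strong-CRSC condition of [3] does, but it requires constant rank of every subset containing $J_-$. A further weakening of Strong-CRSC is studied in [21]. When the objective function is fixed, it is enough to control one subset, which depends on $\nabla f(x)$; see [2, 16] and, for semidefinite programming, [20]. A constraint qualification has to serve all objective functions, and that subset then ranges over all faces of $L$, which may be exponentially many.

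We show that quadratically many subsets are always enough, and that this order cannot be improved. We also show that no polynomial number of subsets can replace RCR or RCPLD themselves. The table gives the worst-case number of subsets whose rank must be assumed constant, when they are chosen with knowledge of the constraint gradients at $x$.

| Property to be guaranteed | Number of subsets | Reference |
|---|---|---|
| KKT condition and error bound | $1$ | [6] |
| Weak second order condition | at most $2$ | [6, 13] |
| Strong second order condition | at most $\min\{np,p^2/4\}+2$ | Theorem 2 |
| Strong second order condition | at least $\lfloor n/8\rfloor(p-2n)$, if $2n<p\le2^{n/4}$ | Theorem 3 |
| CRCQ, RCR, CPLD or RCPLD | at least $2^{\sqrt{p/2}-1}$, for infinitely many $p$ | Theorem 4 |

The upper bound gives (2) for *every* multiplier. The matching lower bound applies even if we ask for (2) for only *one* multiplier.

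Our notation is as follows:

- $\|\cdot\|$ is the Euclidean norm and $|J|$ is the cardinality of $J$.
- $Dg(x)$ is the Jacobian of $g$ at $x$.
- $[z^k]R$ is the coefficient of $z^k$ in the power series $R(z)$.
- A property holds *generically* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold together on a dense set.

## 2 Spanning constant rank constraint qualification

Constant rank of a subset imposes linear equations on the Hessians of the constraints. We will see that these equations are indexed by a space of small dimension, so that a few subsets impose all the equations we need.

Fix $x\in\Omega$. For $d\in L$, let $I(d)=\{j\in A(x):\nabla g_j(x)^Td=0\}$. We call these sets *face sets*. The largest one is $I(0)=A(x)$. The smallest one is $J_-=I(d^\circ)$, where $d^\circ$ is any point in the relative interior of $L$. Put $J_+=A(x)\setminus J_-$, and note that

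$$\operatorname{span}L=\{d:\ \nabla h_i(x)^Td=0,\ i=1,\dots,m;\ \ \nabla g_j(x)^Td=0,\ j\in J_-\}. \tag{3}$$

Let

$$w(d)=(\nabla g_j(x)^Td)_{j\in J_+},\qquad U=w(\operatorname{span}L)\subset\mathbb R^{J_+}.$$

To each face set $J$ we attach the space of matrices

$$W_J=\operatorname{span}\{\nu w^T:\ \nu\in U^\perp,\ \nu_j=0\text{ for }j\in J_+\setminus J;\ \ w\in U,\ w_j=0\text{ for }j\in J_+\cap J\}.$$

Let $W$ be the sum of the spaces $W_J$ over all face sets.

**Definition 3 (SCR)** *A family $\mathcal J$ of face sets is* spanning *if it contains $J_-$ and $A(x)$, and $\sum_{J\in\mathcal J}W_J=W$. The* spanning constant rank condition (SCR) *holds at $x$ if all members of some spanning family have constant rank at $x$.*

Whether a family is spanning depends only on the constraint gradients at $x$. Since every face set contains $J_-$, we have

$$\text{RCR}\ \Rightarrow\ \text{Strong-CRSC}\ \Rightarrow\ \text{SCR}\ \Rightarrow\ \text{CRSC}. \tag{4}$$

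**Lemma 1** *Every spanning family contains a spanning family with at most $\min\{np,p^2/4\}+2$ members.*

**Proof:** Let $r=\dim U\le n$. The space $W$ lies in $U^\perp\otimes U$, whose dimension is $r(|J_+|-r)\le\min\{np,p^2/4\}$. Start from $J_-$ and $A(x)$, and add a member of the family only when it increases the dimension of the sum. □

We call $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^{A(x)}$ a *relation* if $\sum_i\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)=0$. No signs are imposed. We write

$$H(\lambda,\mu)=\sum_{i=1}^m\lambda_i\nabla^2h_i(x)+\sum_{j\in A(x)}\mu_j\nabla^2g_j(x).$$

The next lemma is the familiar first order consequence of constant rank. It underlies the fact that, under CRCQ, the form in (2) does not depend on the multiplier [12, 3].

**Lemma 2** *Let $J$ have constant rank at $x$, and let $(\lambda,\mu)$ be a relation with $\mu$ supported on $J$. If $d$ is orthogonal to all $\nabla h_i(x)$ and to $\nabla g_j(x)$, $j\in J$, then $H(\lambda,\mu)d=0$.*

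**Proof:** Let $M(y)$ be the Jacobian of $(h,g_J)$, and let $\eta=(\lambda,\mu_J)$. Since the rank is constant, the orthogonal projection $d(y)$ of $d$ onto $\ker M(y)$ tends to $d$ as $y\to x$. For $u\in\mathbb R^n$ and small $t$,

$$\eta^T\big(M(x+tu)-M(x)\big)\,d(x+tu)=0,$$

because $M(x+tu)d(x+tu)=0$ and $\eta^TM(x)=0$. Dividing by $t$ and letting $t\to0$ gives $u^TH(\lambda,\mu)d=0$. □

Under SCR, this identity extends to face sets whose rank is not constant.

**Theorem 1** *Let SCR hold at $x$. If $d\in L$ and $(\lambda,\mu)$ is a relation with $\mu$ supported on $I(d)$, then $H(\lambda,\mu)d=0$.*

**Proof:** Let $\mathcal J$ be a spanning family whose members have constant rank. Consider the bilinear map

$$((\lambda,\mu),d)\mapsto H(\lambda,\mu)d,$$

defined for relations $(\lambda,\mu)$ and $d\in\operatorname{span}L$. It vanishes when $\mu_{J_+}=0$, by Lemma 2 for $J_-$. It vanishes when $w(d)=0$, by Lemma 2 for $A(x)$. So it depends only on $\mu_{J_+}$ and $w(d)$.

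By (3), the vectors $\mu_{J_+}$ that come from relations are exactly the elements of $U^\perp$. Hence there is a linear map $\Phi:U^\perp\otimes U\to\mathbb R^n$ such that

$$H(\lambda,\mu)d=\Phi\big(\mu_{J_+}w(d)^T\big).$$

Let $J\in\mathcal J$ and let $\nu w^T$ be one of the generators of $W_J$. Write $\nu=\mu_{J_+}$ for a relation $(\lambda,\mu)$, and $w=w(d)$ with $d\in\operatorname{span}L$. Since $J\supset J_-$, Lemma 2 applies to $J$, $(\lambda,\mu)$ and $d$, and gives $\Phi(\nu w^T)=0$. Therefore $\Phi$ vanishes on $\sum_{J\in\mathcal J}W_J=W$.

For $d$ and $(\lambda,\mu)$ as in the statement, $\mu_{J_+}w(d)^T\in W_{I(d)}\subset W$, and the result follows. □

We will use the following classical fact [9, Theorems 3.9 and 3.45].

> **(N)** Let $x$ be a local minimizer of $f$ subject to $G(y)\in K$, where $f$ and $G$ are twice continuously differentiable, $K$ is a closed convex cone and $G(x)=0$. Assume Robinson's constraint qualification, which is MFCQ in the case of (1). Then Lagrange multipliers exist, and for each critical direction $d$ there is a multiplier, depending on $d$, whose Lagrangian has non-negative second derivative along $d$.

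**Theorem 2** *Let $x$ be a local minimizer of (1) at which SCR holds. Then Lagrange multipliers exist, and all of them satisfy (2). In particular, there is a family of at most $\min\{np,p^2/4\}+2$ subsets, determined by the constraint gradients at $x$, whose constant rank is a strong second order constraint qualification.*

**Proof:** Among the functions $h_i$ and $g_j$, $j\in J_-$, select a maximal subfamily with linearly independent gradients at $x$. Since $J_-$ has constant rank, the constant rank theorem shows that, near $x$, the remaining functions vanish wherever the selected ones do.

Consider the auxiliary problem of minimizing $f$ with the selected functions equal to zero and $g_j\le0$ for $j\in J_+$. Near $x$ its feasible set lies in $\Omega$, so $x$ is a local minimizer. Its linearized cone is $L$, and the direction $d^\circ$ shows that it satisfies MFCQ. By (N), $\nabla f(x)^Td\ge0$ on $L$. Farkas' lemma then gives a Lagrange multiplier for (1).

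Let $(\lambda,\mu)$ be any such multiplier and let $d$ be critical. Take the multiplier that (N) assigns to $d$ in the auxiliary problem, and complete it with zeros to a vector $(\lambda',\mu')\in\mathbb R^m\times\mathbb R^{A(x)}$. Then $\mu'_j\ge0$ for $j\in J_+$, and

$$d^T\big(\nabla^2f(x)+H(\lambda',\mu')\big)d\ge0.$$

Multiplying the two stationarity equations by $d$ shows that $\mu$ and $\mu'$ are both supported on $I(d)$. The difference $(\lambda-\lambda',\mu-\mu')$ is a relation, so Theorem 1 gives $H(\lambda,\mu)d=H(\lambda',\mu')d$. This proves (2). The last assertion follows from Lemma 1. □

SCR implies neither RCPLD nor RCR.

**Counter-example 1:** On $\mathbb R$, take $g_1(y)=y$, $g_2(y)=-y$ and $g_3(y)=y^2$ at $x=0$. The only face set is $\{1,2,3\}$, which has rank one everywhere, so SCR holds. RCPLD fails because $\nabla g_3$ vanishes only at the origin.

## 3 Subsets required by the strong second order condition

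We now prove that the order of the bound in Theorem 2 is optimal. The subsets may be chosen in any way, and need not be face sets.

Write $s=n-1$. Given vectors $a_i\in\mathbb R^n$ and a set of indices $B$, let

$$Z(B)=\{d:\ a_i^Td=0,\ i\in B\}.$$

We need a test for the independence of such subspaces. It is an elementary instance of a question studied in coding theory, from which we borrow the use of polynomials; see [15].

**Lemma 3** *Let $B_1,\dots,B_\ell\subset\{1,\dots,2s\}$ have $s-1$ or $s$ elements each. Suppose that, for some set $T$, the intervals*

$$\big[\,|B_i\cap T|,\ |B_i\cap T|+s-|B_i|\,\big],\qquad i=1,\dots,\ell,$$

*are pairwise disjoint. Then, for generic $a_1,\dots,a_{2s}\in\mathbb R^n$, any $n$ of these vectors are linearly independent and the sum $Z(B_1)+\dots+Z(B_\ell)$ is direct.*

**Proof:** When any $n$ of the vectors are independent, each $Z(B_i)$ has a basis of cofactor vectors, whose entries are fixed polynomials in the data. So it is enough to find one choice of vectors with both properties.

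Identify $\mathbb R^n$ with the polynomials of degree at most $s$, and let $a_e$ be evaluation at $t_e$. If the $t_e$ are distinct, any $n$ of the $a_e$ are independent, and $Z(B_i)$ has the basis

$$z^c\prod_{e\in B_i}(z-t_e),\qquad 0\le c\le s-|B_i|.$$

If we put $t_e=0$ for $e\in T$ and $t_e=1$ otherwise, all these polynomials vanish to different orders at zero, so they are linearly independent. They remain independent for nearby distinct values of the $t_e$. □

**Theorem 3** *Let $2n<p\le2^{n/4}$. There is a $p\times n$ matrix $M$ with the following property. For every family $\mathcal J$ of fewer than $\lfloor n/8\rfloor(p-2n)$ subsets of $\{1,\dots,p\}$, there is a problem (1) with quadratic data, $m=0$, $g(0)=0$ and $Dg(0)=M$, such that*

- *MFCQ holds at $0$ and every $J\in\mathcal J$ has constant rank at $0$,*
- *$0$ is a local minimizer and no Lagrange multiplier satisfies (2).*

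**Proof:** We construct more than $\lfloor n/8\rfloor(p-2n)$ problems with the same Jacobian, all violating (2), such that each subset fails to have constant rank in at most one of them.

*Edges of a cube.* Use coordinates $(x_0,x_1,\dots,x_s)$. The cone over the cube $[0,1]^s$ is defined by the *lower* rows $-x_i\le0$ and the *upper* rows $x_i-x_0\le0$. We number these $2s$ rows first and call them *base* rows. The indices $j=2s+1,\dots,p$ are called *extra*.

Let $k=\lfloor n/8\rfloor$ and $b=\lceil n/4\rceil$. Give each extra index its own binary word of length $b$, and write every digit twice. We call the result the *code* of $j$.

For $\alpha=0,\dots,k-1$, define an edge $(j,\alpha)$ of the cube as follows. The first $2b$ coordinates are the code of $j$. Of the remaining coordinates, the first $4\alpha$ equal one, the next is free, and the others equal zero. This is possible because $s-2b\ge4k-3$. Let $E_{j\alpha}$ be the set of the $s-1$ base rows that are active along this edge.

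*The base rows.* We replace the base rows by arbitrarily close vectors $a_1,\dots,a_{2s}$, any $n$ of which are independent. Put $D_{j\alpha}=Z(E_{j\alpha})$ and $D_j=\sum_\alpha D_{j\alpha}$. We claim that generically:

(i) For $j\ne j'$, the sum of the $2k$ planes $D_{j\alpha}$ and $D_{j'\alpha}$ is direct.

(ii) If $B$ consists of $s$ base rows and $Z(B)\subset D_j$, then $B\supset E_{j\alpha}$ for some $\alpha$.

Let $T_0$ be the set of upper rows of the last $s-2b$ coordinates, so that $|E_{j\alpha}\cap T_0|=4\alpha$. For (i), add to $T_0$ two rows that are active for the code of $j'$ and not for that of $j$. The intervals in Lemma 3 are then $[4\alpha,4\alpha+1]$ and $[4\alpha+2,4\alpha+3]$, which are disjoint.

For (ii), suppose that $B$ contains no $E_{j\alpha}$. We show that Lemma 3 applies to $B,E_{j0},\dots,E_{j,k-1}$. The set $T=T_0$ works unless

$$|B\cap T|-|E_{j\alpha}\cap T|\in\{0,1\}\quad\text{for some }\alpha. \tag{5}$$

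The symmetric difference of $B$ and this $E_{j\alpha}$ has at least three elements. Switching the membership in $T$ of any one of them changes the number in (5) by $\pm1$, so two of them change it in the same direction. Switch these two. The number in (5) then leaves $\{0,1\}$. Every difference between two of the counts $|B\cap T|$, $|E_{j\beta}\cap T|$ changes by at most $2$. All other pairs of intervals were at distance at least $3$, so they stay disjoint. This proves (ii).

The two vertices of the edge $(j,\alpha)$ move to vectors $d_{j\alpha},d'_{j\alpha}$ with $x_0=1$ that span $D_{j\alpha}$. Each of these vectors annihilates $s$ base rows and is strictly negative on the others.

*The extra rows.* Let $a_j^0$ be the sum of the $2b$ unperturbed rows that fix the code of $j$. It vanishes at the vertices with that code. It is negative at the vertices with other codes and at the center of the cube.

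The $2k$ unperturbed vertices of the edges $(j,\alpha)$ form a strictly increasing chain, so they are linearly independent as vectors with $x_0=1$. Hence, if the perturbation is small, $D_j^\perp$ contains a nonempty relatively open set of vectors near $a_j^0$. We choose $a_j$ in this set, so that it is negative at the center and at $d_{j'\alpha},d'_{j'\alpha}$ for all $j'\ne j$ and all $\alpha$.

We make these choices generically in $\prod_jD_j^\perp$, so that each subset of rows has the largest rank attainable in this product. Let $M$ be the matrix with rows $a_1,\dots,a_p$. The center of the cube is a direction for MFCQ.

Call an extra index $j\in J$ *dependent in $J$* if $a_j$ lies in the span of the other rows of $J$. In that case this span contains $D_j^\perp$, since otherwise another choice of $a_j$ would increase the rank. Thus:

(iii) If $j$ is dependent in $J$, then $Z(J)\subset D_j$.

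*The constraints.* For each $(j,\alpha)$, use (i) to choose a linear map $\pi:\mathbb R^n\to\mathbb R^2$ with

$$\pi d_{j\alpha}=(1,0),\qquad \pi d'_{j\alpha}=(0,1),\qquad \pi D_{j\beta}=\{0\}\ \text{ for }\beta\ne\alpha.$$

The system $(j,\alpha)$ is

$$g_j(x)=a_j^Tx+Q(\pi x),\qquad g_i(x)=a_i^Tx\quad(i\ne j),$$

where $Q$ is a quadratic form that we fix below.

Suppose that $J$ does not have constant rank for this system. Only the gradient of $g_j$ varies, and it varies within the row space of $\pi$. Hence $j$ is dependent in $J$ and

$$\pi Z(J)\ne\{0\}. \tag{6}$$

By (iii) and (i), no other extra index is dependent in $J$. So $a_j$ lies in the span of the set $B$ of base rows of $J$. Applying (iii) to $B\cup\{j\}$ gives

$$\{0\}\ne Z(J)\subset Z(B)\subset D_j.$$

In particular $|B|\le s$. By (ii), every set $B'\supset B$ of $s$ base rows contains some $E_{j\beta}$. Two such sets that differ by one exchange have the same $\beta$, because their union has $s+1$ elements while $|E_{j\beta}\cup E_{j\beta'}|\ge s+3$ for $\beta\ne\beta'$. So $\beta$ is the same for all $B'$. The lines $Z(B')$ span $Z(B)$, and therefore $Z(J)\subset D_{j\beta}$. By (6), $\beta=\alpha$.

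We have shown that $\{0\}\ne Z(J)\subset D_{j\alpha}$. By (i), this determines $(j,\alpha)$ from $J$. There are $k(p-2n+2)$ systems, so in one of them all members of $\mathcal J$ have constant rank, whatever $Q$ is. We fix that system and write $d=d_{j\alpha}$, $d'=d'_{j\alpha}$.

*The objective function.* Let $I=E_{j\alpha}\cup\{j\}$ and $c=\sum_{i\in I}a_i$. Put

$$f(x)=-c^Tx+Q_0(\pi x),$$

with $Q_0$ a quadratic form. The critical directions are the non-negative combinations of $d$ and $d'$. The multipliers are the vectors $\mu\ge0$ with $M^T\mu=c$. They are supported on $I$, since every other row is negative on $d+d'$.

The rows in $E_{j\alpha}$ are independent and their span contains $a_j$. Hence $\mu_j$ ranges over an interval $[\mu^-,\mu^+]$ with $\mu^-<1<\mu^+$, which is bounded by MFCQ. The Lagrangian equals $(Q_0+\mu_jQ)(\pi x)$. Define $Q_0$ and $Q$ by

$$Q_0+\mu^-Q=q_1,\qquad Q_0+\mu^+Q=q_2,$$

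where

$$q_1(u,v)=u^2+2v(u-v),\qquad q_2(u,v)=v^2+2u(v-u).$$

Pairs of forms of this type are a known source of counter-examples to (2); compare [8]. We have $\max\{q_1,q_2\}>0$ on $\mathbb R^2_+\setminus\{0\}$, and $f(x)\ge\max\{q_1(\pi x),q_2(\pi x)\}$ at feasible points.

If there were feasible points $x^\ell\to0$ with $f(x^\ell)<0$, a limit point of $x^\ell/\|x^\ell\|$ would be a nonzero critical direction $e$ with $\max\{q_1(\pi e),q_2(\pi e)\}\le0$. This is impossible, so $0$ is a local minimizer.

Finally, every form $Q_0+\mu_jQ$ is a convex combination of $q_1$ and $q_2$. Its values at $(1,0)$ and $(0,1)$ therefore add up to $-1$. Thus, for every multiplier, (2) fails at $d$ or at $d'$. □

Theorems 2 and 3 show that the worst-case number of subsets has exact order $np$ for $3n\le p\le2^{n/4}$. The problems just constructed satisfy MFCQ, so neither RCPLD nor CRSC implies SCR.

## 4 Subsets required by RCR and RCPLD

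In view of Theorem 1, one could hope that a short list of subsets implies RCR itself. We now show that this is false. There are Jacobians with superpolynomially many dependent subsets, each of which can become independent while all other ranks stay constant.

The construction starts from two sets of numbers with equal power sums, as in the Prouhet–Tarry–Escott problem. For a finite set $S$ of positive numbers, let

$$P_S(z)=\prod_{\xi\in S}(1-\xi z).$$

**Lemma 4** *For each $k\ge1$ there are disjoint sets $X=\{x_0,\dots,x_k\}$ and $Y=\{y_0,\dots,y_k\}$ in $(1,2)$, with $k+1$ elements each, such that*

- *$x_j$ and $y_j$ are consecutive in the ordering of $X\cup Y$, for every $j$,*
- *$P_X\equiv P_Y \pmod{z^{k+1}}$,*
- *$[z^k](P_S/P_X)\ne0$ for every $S\subset X\cup Y$ with $|S|\le k+1$, other than $X$ and $Y$.*

**Proof:** Take distinct $x_j\in(1,2)$ and let $\omega(\xi)=\prod_j(\xi-x_j)$. For small $\delta\ne0$, let $Y$ consist of the roots of $\omega-\delta$. Then $y_j=x_j+\delta/\omega'(x_j)+O(\delta^2)$ and $P_Y=P_X-\delta z^{k+1}$. This gives the first two properties. For the third there are two cases.

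Suppose that $S$ contains neither $x_j$ nor $y_j$ for some $j$. As $\delta\to0$, the series $P_S/P_X$ tends to $\prod_l(1-x_lz)^{e_l}$, with $e_l\in\{-1,0,1\}$ and $e_j=-1$. The coefficient of $z^k$ in this product is a polynomial in $x_0,\dots,x_k$. It is nonzero because it contains the monomial $x_j^k$.

Otherwise $S$ contains exactly one number from each pair, and $T=\{j:y_j\in S\}$ is a nonempty proper subset of $\{0,\dots,k\}$. Then

$$[z^k]\frac{P_S}{P_X}=[z^k]\prod_{j\in T}\frac{1-y_jz}{1-x_jz}=-\delta\sum_{j\in T}\frac{x_j^{k-1}}{\omega'(x_j)}+O(\delta^2).$$

The sum is a nonzero rational function of $x_0,\dots,x_k$, since it is unbounded as $x_l\to x_j$ for $j\in T$ and $l\notin T$.

It suffices to choose $X$ generically and then $\delta$ small. □

**Theorem 4** *Let $k\ge1$, $n=k(k+1)+1$ and $p=2k(k+1)+1$. There are a $p\times n$ matrix $M$, distinct subsets $J_\sigma\subset\{1,\dots,p\}$ with $n$ elements, and maps $g^\sigma$ analytic near $0\in\mathbb R^n$, indexed by $\sigma\in\{0,1\}^k$, such that*

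- *$g^\sigma(0)=0$ and $Dg^\sigma(0)=M$,*
- *for the system $g^\sigma\le0$, every subset other than $J_\sigma$ has constant rank at $0$,*
- *the gradients indexed by $J_\sigma$ are linearly dependent at $0$ and linearly independent at points arbitrarily close to $0$.*

*Moreover, we can arrange either one of the following:*

*(a) For every $\sigma$, the rows of $M$ in $J_\sigma$ are linearly dependent with positive coefficients.*

*(b) MFCQ holds at $0$ and every $J_\sigma$ is a face set.*

**Proof:** Let $N=k(k+1)$, and take $X$ and $Y$ from Lemma 4. For $i=1,\dots,k$, choose $\theta_i\in(4^i,2\cdot4^i)$ and form the blocks $B_{i0}=\theta_iX$ and $B_{i1}=\theta_iY$. The union $\Xi$ of all blocks has $2N$ elements, arranged in $N$ pairs of consecutive numbers. Each set

$$S_\sigma=B_{1\sigma_1}\cup\dots\cup B_{k\sigma_k}$$

contains one number from every pair. Define

$$P_*(z)=\prod_{i=1}^kP_X(\theta_iz),\qquad \Gamma(P)=[z^k](P/P_*).$$

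By Lemma 4,

$$P_{S_\sigma}\equiv P_*\pmod{z^{k+1}}\quad\text{for every }\sigma. \tag{7}$$

*A linear system.* Let $E$ be the space of polynomials $P$ of degree at most $N$ with $\Gamma(P)=0$. It has dimension $N$, because $\Gamma(z^k)=1$. For $\xi>0$, let $e_\xi$ be the functional $P\mapsto P(1/\xi)$ on $E$.

If $|S|=N$, the polynomials of degree at most $N$ that vanish at all $1/\xi$, $\xi\in S$, are the multiples of $P_S$. Hence

$$\{e_\xi\}_{\xi\in S}\text{ is linearly dependent}\iff\Gamma(P_S)=0. \tag{8}$$

By (7), all the sets $S_\sigma$ are dependent.

For generic $\theta$, no other $N$-element subset $S$ of $\Xi$ is dependent. To see this, write $S=\bigcup_i\theta_iS^i$ with $S^i\subset X\cup Y$, and let $R_i=P_{S^i}/P_X$. Then

$$\Gamma(P_S)=[z^k]\prod_iR_i(\theta_iz)$$

is a polynomial in $\theta$, in which $\theta_i^k$ has coefficient $[z^k]R_i$. For some $i$ we have $|S^i|\le k+1$ and $S^i\ne X,Y$. For that $i$, the coefficient is nonzero by Lemma 4.

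Fix such a $\theta$. No two of the sets $S_\sigma$ differ by a single exchange. So every set of $N-1$ elements of $\Xi$ lies in an independent set of $N$ elements, and every set of $N+1$ elements contains one. Consequently,

$$\operatorname{rank}\{e_\xi\}_{\xi\in S}=\begin{cases}N-1&\text{if $S$ is one of the }S_\sigma,\\ \min\{|S|,N\}&\text{for every other }S\subset\Xi.\end{cases} \tag{9}$$

*Breaking one dependence.* Fix $\sigma$. For each block $B=B_{i\sigma_i}$, delete the term of degree $k+2$ from $(1+tz)P_B(z)$. For small $t$, the result is $\prod_{\xi\in B}(1-\xi(t)z)$, where the functions $\xi(t)$ are real analytic and $\xi(0)=\xi$. In the other blocks put $\xi(t)=\xi$.

Let $S_\tau(t)=\{\xi(t):\xi\in S_\tau\}$. If $\tau$ agrees with $\sigma$ in $\ell$ positions, (7) gives

$$\Gamma\big(P_{S_\tau(t)}\big)=[z^k](1+tz)^\ell=\begin{cases}t^k&\text{if }\tau=\sigma,\\0&\text{otherwise.}\end{cases} \tag{10}$$

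By (8) and (9), $S_\sigma$ becomes independent for small $t\ne0$, and no other subset of $\Xi$ changes rank.

*The constraints.* The variables are $(P,t)\in E\times\mathbb R\cong\mathbb R^n$. We index the $p$ constraints by $\{0\}\cup\Xi$ and set

$$g^\sigma_0(P,t)=-t,\qquad g^\sigma_\xi(P,t)=\varepsilon_\xi\,P\big(1/\xi(t)\big)+c_\xi t,\qquad J_\sigma=\{0\}\cup S_\sigma.$$

Here $c$ is a generic vector with positive entries, and the signs $\varepsilon_\xi=\pm1$ are chosen below. The gradients at the origin are $(0,-1)$ and $(\varepsilon_\xi e_\xi,c_\xi)$, which do not depend on $\sigma$.

A subset $\{0\}\cup S$ has rank $1+\operatorname{rank}\{e_{\xi(t)}\}_{\xi\in S}$ at $(P,t)$. This is constant unless $S=S_\sigma$. In that case it equals $n-1$ for $t=0$ and $n$ for small $t\ne0$.

Now take a subset $S\subset\Xi$. If its functionals are dependent, the generic column $c$ increases the rank in (9) by one. So the gradients indexed by $S$ always have the largest possible rank $\min\{|S|,N+1\}$ at the origin, and this rank is constant nearby. This proves the three listed properties, for any choice of signs.

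*Signs for (a).* Since $\Gamma(P_{S_\sigma})=0$, there are numbers $\gamma_\xi$ such that $\Gamma(P)=\sum_{\xi\in S_\sigma}\gamma_\xi P(1/\xi)$ for all $P$ of degree at most $N$. Taking $P=P_{S_\sigma\setminus\{\xi\}}$ and using (7), we get

$$\xi^k=\gamma_\xi\prod_{\xi'\in S_\sigma\setminus\{\xi\}}(1-\xi'/\xi).$$

So $\gamma_\xi$ is nonzero, with sign $(-1)^{\ell(\xi)}$, where $\ell(\xi)$ is the number of pairs lying above the pair of $\xi$. This sign does not depend on $\sigma$, and we take it as $\varepsilon_\xi$. Since $\sum\gamma_\xi e_\xi=0$ on $E$,

$$\sum_{\xi\in S_\sigma}|\gamma_\xi|\nabla g^\sigma_\xi(0)+\Big(\sum_{\xi\in S_\sigma}|\gamma_\xi|c_\xi\Big)\nabla g^\sigma_0(0)=0.$$

*Signs for (b).* If $\xi\notin S_\sigma$, the other member of its pair lies in $S_\sigma$. So the number of elements of $S_\sigma$ above $\xi$, and with it the sign of $P_{S_\sigma}(1/\xi)$, is the same for all such $\sigma$. Choose $\varepsilon_\xi$ to be the opposite sign. Then $d_\sigma=(P_{S_\sigma},0)$ belongs to $L$ and $I(d_\sigma)=J_\sigma$. For small $\eta>0$, all rows of $M$ are negative on $\sum_\sigma d_\sigma+(0,\eta)$, which is MFCQ. □

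**Corollary 1** *Let $M$ be as in Theorem 4(a). Suppose that constant rank of the members of a family $\mathcal J$ implies RCPLD at $0$, for all systems $g\le0$ analytic near $0$ with $g(0)=0$ and $Dg(0)=M$. Then $|\mathcal J|\ge2^k\ge2^{\sqrt{p/2}-1}$. The same holds for CPLD, RCR and CRCQ.*

**Proof:** The system $g^\sigma\le0$ violates all four conditions, and $J_\sigma$ is its only subset without constant rank. So $\mathcal J$ contains every $J_\sigma$. □

Part (b) shows that the middle implication in (4) is strict. Indeed, SCR is strictly weaker than constant rank of all face sets.

**Counter-example 2:** In Theorem 4(b), take $k$ so large that $2^k>p^2/4+2$. By Lemma 1, some spanning family omits some $J_\sigma$. The system $g^\sigma\le0$ satisfies SCR, although its face set $J_\sigma$ does not have constant rank.

The same systems limit what a short list can give in sensitivity analysis. Under MFCQ, CRCQ and the strong second order sufficient condition, solutions depend on parameters in a locally Lipschitz way [19]. None of the $2^k$ subsets can be omitted from the hypothesis of that theorem.

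**Counter-example 3:** Let $g=g^\sigma$ and $J=J_\sigma$ be as in Theorem 4(b). Consider minimizing $\frac12\|x-v\|^2$ subject to $g(x)\le b$. For $(v,b)=(0,0)$, the solution is $0$, MFCQ holds, the only multiplier is zero, and the Hessian of the Lagrangian is the identity.

For small $t\ne0$, let $z=(0,t)$ and $v=z+t^2\sum_{i\in J}\nabla g_i(z)$. The matrix $Dg_J(z)$ is invertible. So, for $z'$ near $z$, the vector $v-z'$ is a combination of the $\nabla g_i(z')$, $i\in J$, with positive coefficients. Hence $z'$ is a strict local minimizer for the right-hand side given by $b_J=g_J(z')$ and $b_i=g_i(z)+t^2$, $i\notin J$. A Lipschitz constant for the solution near $(v,b)=(0,0)$ would therefore bound $\|Dg_J(z)^{-1}\|$, which tends to infinity as $t\to0$.

## 5 Applications of SCR

The results of [5] on the augmented Lagrangian method and on error bounds remain valid under SCR. It is proved in [6] that CRSC implies Abadie's constraint qualification, implies the error bound for twice differentiable constraints, and turns Approximate-KKT points into KKT points. Feasible limit points of the augmented Lagrangian method of [1, 5] are Approximate-KKT points [5, Theorem 6]. Together with (4), this gives the following.

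**Corollary 2** *Let SCR hold at $x\in\Omega$. Then Abadie's constraint qualification holds at $x$, and there is $\kappa>0$ such that*

$$\operatorname{dist}(y,\Omega)\le\kappa\max\{\|h(y)\|_\infty,\|\max\{0,g(y)\}\|_\infty\}\quad\text{for all $y$ near }x.$$

*If $x$ is a limit point of the augmented Lagrangian method of [1, 5], then $x$ is a KKT point.*

Theorem 2 adds a conclusion that CRSC and RCPLD do not give.

**Corollary 3** *Let $x$ be a KKT point at which SCR holds. The following are equivalent:*

- *There is $\alpha>0$ such that $f(y)\ge f(x)+\alpha\|y-x\|^2$ for all feasible $y$ near $x$.*
- *For some multiplier, (2) is strict for all nonzero critical directions.*
- *For every multiplier, (2) is strict for all nonzero critical directions.*

**Proof:** The first statement implies the third by Theorem 2 applied to $f-\alpha\|\cdot-x\|^2$. The third implies the second. The second is the classical sufficient condition for the first. □

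Thus, under SCR and quadratic growth, the second order hypothesis in the local convergence theory of the augmented Lagrangian method [11] holds at every multiplier.

We finish with conic constraints. At a given feasible point, a $C^2$-cone reducible constraint, such as a semidefinite or second order cone constraint, can be written locally as

$$G(y)\in K,\qquad G(x)=0,$$

where $K$ is a closed convex cone in a Euclidean space and $G$ is twice continuously differentiable. The curvature term of the original cone is absorbed in the second derivative of $G$ [9, Section 3.4.4].

Put $M=DG(x)$ and $L=M^{-1}K$. For $d\in L$, let $F(d)$ be the face of $K$ whose relative interior contains $Md$. Following [3, 4], we say that a face $F$ has constant rank if $\dim DG(y)^*[F^\perp]$ is constant near $x$. The strong second order results of [4] assume this for all faces of $K$. Those of [3] assume it for all subfaces of the smallest face containing $ML$. In general both collections are uncountable.

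**Theorem 5** *There is a family of at most $1+n\dim\ker M^*$ faces, determined by $M$ and $K$, with the following property. If these faces have constant rank and $x$ is a local minimizer of $f$ subject to $G(y)\in K$, then*

$$d^T\nabla^2f(x)d+\langle Y,D^2G(x)[d,d]\rangle\ge0$$

*for every $d\in L$ with $\nabla f(x)^Td=0$ and every $Y$ in the polar cone $K^\circ$ with $\nabla f(x)+M^*Y=0$. Such a multiplier $Y$ exists if $M^*K^\circ$ is closed.*

**Proof:** Let $F_-=F(d^\circ)$, with $d^\circ$ in the relative interior of $L$. This face contains $ML$. Among the tensors

$$Z\otimes d,\qquad d\in L,\quad Z\in\ker M^*\cap F(d)^\perp, \tag{11}$$

choose a basis $\{Z_\ell\otimes d_\ell\}$ of their span. The family consists of $F_-$ and the faces $F(d_\ell)$.

Apply Lemma 2 to the projection of $G$ onto $F(d_\ell)^\perp$. It gives $\langle Z_\ell,D^2G(x)[d_\ell,u]\rangle=0$ for all $u$. By linearity,

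$$\langle Z,D^2G(x)[d,u]\rangle=0\quad\text{for all $u$ and all $Z,d$ as in (11).} \tag{12}$$

Let $R$ be the projection of the range of $M$ onto $F_-^\perp$. Consider the auxiliary constraints requiring that the projection of $G(y)$ onto $R$ be zero and that its projection onto $\operatorname{span}F_-$ lie in $F_-$. By the constant rank theorem, they imply $G(y)\in F_-$ near $x$. Their linearized cone is $L$, and the direction $d^\circ$ shows that they satisfy Robinson's condition in $R\times\operatorname{span}F_-$. By (N), $-\nabla f(x)$ lies in $L^\circ=\operatorname{cl}(M^*K^\circ)$, which proves the last assertion.

Let $d$ and $Y$ be as in the statement. By (N), there is a vector $Y'$, non-positive on $F_-$, that satisfies $\nabla f(x)+M^*Y'=0$ and the required inequality at $d$. Both $Y$ and $Y'$ are non-positive on $F(d)$ and vanish at its relative interior point $Md$. So both lie in $F(d)^\perp$. Now (12), with $Z=Y-Y'$ and $u=d$, transfers the inequality to $Y$. □

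## 6 Final Remarks

The answer to the question of [5] depends on what the extension of RCR has to preserve. Abadie's condition, the error bound, the convergence of the augmented Lagrangian method and the strong second order condition all survive with quadratically many subsets. RCR and RCPLD themselves, and the Lipschitz stability of solutions, can require superpolynomially many. Equation (10) explains the difference: the rank of $J_\sigma$ changes only at order $k$, which the Hessians at the point do not detect when $k\ge2$.

Our bounds count assumptions, and a short list need not be easy to find. Unless P = NP, no polynomial time algorithm computes, from the Jacobian, a family whose constant rank guarantees (2) for every multiplier. The reason is the hardness of detecting degenerate vertices; compare [10].

To see this, take a subset sum instance with positive integers $w_1,\dots,w_s$ and target $T$. Add the constraint $\sum_iw_ix_i-Tx_0+x_0^2\le0$ to the cone over the cube. A subset without constant rank must consist of this constraint and the $s$ rows active at a vertex that solves the instance. If such a vertex exists, let $c$ be the sum of these $s+1$ gradients and take $f(x)=-c^Tx-x_0^2$. The Lagrangian is $(\mu-1)x_0^2$, where the multiplier $\mu$ of the new constraint takes values on both sides of $1$. So $0$ is a local minimizer at which some multiplier violates (2). Any valid family therefore exhibits a solution of the instance.

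Two questions remain open. We do not know whether the exponent $\sqrt{p/2}$ in Corollary 1 can be replaced by a constant multiple of $p$. We also do not know whether polynomially many subsets, chosen at $x$, can guarantee a strong second order constraint qualification at all feasible points near $x$.
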